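# Norm convergence of the split proximal linearized algorithm in real Hilbert spaces: a dichotomy and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chuang and Yang showed that the split proximal linearized algorithm converges weakly for a solvable split DC program with objectives $f_i=g_i-h_i$, provided that $g_i$ is $\rho$-strongly convex, $\nabla h_i$ is $L$-Lipschitz, and $\rho\ge L$. We prove that, under their hypotheses, norm convergence from all starting points can never be gained by changing the parameters or the DC decomposition. For each problem, either all admissible runs converge in norm, or every admissible choice fails on a ball of starting points.

Three constructions mark the limits of this dichotomy. From one fixed starting point, the constant parameters that give norm convergence can form any relatively closed subset of the parameter rectangle, and no other set. The dichotomy does not extend to any relaxation sequence that tends to zero. If the proximal steps are replaced by firmly nonexpansive mappings of $\ell^2$, then the relaxation parameters that give norm convergence from all starting points can form any $G_\delta$ set.

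As an application, for finitely many closed convex sets with a common point, cyclic, averaged, and remotest projections converge in norm from every starting point as soon as one of these methods does.

**MSC:** 47H09; 47J25; 65K05; 90C25

**Keywords:** Split DC program; Proximal linearized algorithm; Norm convergence; Fejér monotonicity; Projection methods

## 1 Introduction

Consider a lower semicontinuous convex function $f$ that attains its minimum on a real Hilbert space $H$. For $\lambda>0$, the proximal point algorithm
$$x_{n+1}=\operatorname{prox}_{\lambda f}(x_n):=\arg\min_{v\in H}\Big\{f(v)+\frac1{2\lambda}\|v-x_n\|^2\Big\}$$
converges weakly to a minimizer. In 1991, Güler [1], building on an example of Baillon [2], showed that it need not converge in norm.

For a difference $f=g-h$ of convex functions, proximal algorithms that linearize $h$ were studied by Sun, Sampaio, and Candido [3] and by Souza, Oliveira, and Soubeyran [4]. The split DC program [5, 6] couples two such functions $f_i=g_i-h_i$ through a nonzero bounded linear mapping $A:H_1\to H_2$:
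$$\text{(SDCP)}\qquad\text{Find }\bar x\in\arg\min f_1\text{ with }A\bar x\in\arg\min f_2 .$$

**Algorithm 1.1** (Split proximal linearized algorithm [5, 6]) Starting from $x_1\in H_1$, compute
$$\begin{cases}
y_n:=\arg\min_{v\in H_2}\{g_2(v)+\frac1{2\beta_n}\|v-Ax_n\|^2-\langle\nabla h_2(Ax_n),v-Ax_n\rangle\},\\
z_n:=x_n-r_nA^*(Ax_n-y_n),\\
x_{n+1}:=\arg\min_{u\in H_1}\{g_1(u)+\frac1{2\beta_n}\|u-z_n\|^2-\langle\nabla h_1(z_n),u-z_n\rangle\}.
\end{cases}$$

In 2018, Chuang and Yang treated this algorithm in infinite dimension under the following hypothesis.

**(H)** The functions $g_i,h_i:H_i\to\mathbb R$ are lower semicontinuous and convex, $g_i$ is $\rho$-strongly convex, $h_i$ has an $L$-Lipschitz gradient, $\rho\ge L>0$, and
$$\Omega:=\{x:\nabla h_1(x)\in\partial g_1(x),\ \nabla h_2(Ax)\in\partial g_2(Ax)\}\ne\emptyset .$$

**Theorem 1.1** ([6, Thm. 4.2]) *Assume* (H). *If $\{\beta_n\}$ lies in a compact subset of $(0,\infty)$ and $\{r_n\}$ lies in a compact subset of $(0,\|A\|^{-2})$, then Algorithm 1.1 converges weakly to a point of $\Omega$.*

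For $\rho>L$ the steps are uniform contractions (see [6, Lemma 4.5]), so the convergence is in norm. For $\rho=L$ one expects counterexamples. Hundal [7] found one for alternating projections, and Bauschke, Matoušková, and Reich [8] derived from it one for averaged projections. Later examples concern the Douglas–Rachford algorithm [9] and Cesàro means [10].

Such examples leave a finer question open. On a given problem, can a better choice of $\beta_n$, of $r_n$, or of the decompositions $f_i=g_i-h_i$ improve the conclusion of Theorem 1.1 to norm convergence?

The closest results we know are the asymptotic equivalence theorems of Passty [11] and Güler [1] and their successors [12, 13]. They compare the flow of one monotone operator with its discretizations, and they do not answer this question. Indeed, for $h_i=\frac L2\|\cdot\|^2$, Algorithm 1.1 is a split proximal algorithm of the kind studied in [14]. It takes forward–backward steps for $f_1$ plus $r_n$ times a Moreau envelope of $f_2$ composed with $A$. A change of parameters therefore changes the operator itself.

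In this paper, we first show that the answer is negative for every problem (Theorem 3.2). Norm convergence from all starting points depends only on one merit function, and only up to bounded factors. Next, we construct examples showing what happens when the starting point is fixed (Theorem 4.1), when $r_n\to0$ (Theorem 4.2), and when the steps are merely firmly nonexpansive (Theorem 4.3). Finally, we treat the DC program and projection methods.

We borrow three devices. Comparing two orbits through a pair of indices is classical [15], as is restarting one method at a late point of another [11, 1]. Slow motion along successive quarter circles underlies the examples in [2, 7]. The main new step is Lemma 3.1, where the values of the merit function decide which index advances.

## 2 Preliminaries

We write $d_S$ for the distance to a set $S$, $P_C$ for the projection onto a closed convex set $C$, and $t_\pm=\max\{\pm t,0\}$. Standard facts on proximal mappings and resolvents can be found in [16].

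Under (H), both $g_i-\frac L2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-h_i$ are convex. Hence $f_i$ is convex, and $\Omega$ is the solution set of (SDCP). We normalize $\min f_i=0$. For a continuous convex function $f\ge0$, put
$$E_f(x):=\min_v\{f(v)+\|x-v\|^2\}.$$
This function is convex and continuously differentiable, has the same zeros as $f$, and satisfies
$$E_f\le f,\qquad E_f(x)\le2E_f(y)+2\|x-y\|^2. \tag{2.1}$$

**Definition 2.1** A *problem* is a triple $(f_1,f_2,A)$ that has decompositions satisfying (H). Let $\theta\in(0,1)$. A run of Algorithm 1.1 is *$\theta$-admissible* if it uses any such decompositions with $L\le1/\theta$, and if $\beta_n\in[\theta,1/\theta]$ and $r_n\|A\|^2\in[\theta,1]$ for all $n$. It is *admissible* if it is $\theta$-admissible for some $\theta$.

All runs in Theorem 1.1 are admissible.

**Lemma 2.1** *Let $S$ be nonempty and closed, and suppose that $\|x_{n+1}-s\|\le\|x_n-s\|$ for all $s\in S$ and all $n$. Then $d_S(x_n)$ is nonincreasing. It tends to $0$ if and only if $\{x_n\}$ converges in norm to a point of $S$.*

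*Proof* It suffices to note that $\|x_l-x_n\|\le2d_S(x_n)$ for $l\ge n$. □

**Lemma 2.2** *Let $g,h$ be as in* (H), *with $f=g-h$ and $\min f=0$. Let $\beta>0$ and $0<r\|A\|^2\le1$, and put $\lambda=\beta/(1+\beta L)$ and $\omega=1/(1+\beta L)$. Given $x$, let*
$$p=\arg\min_v\Big\{g(v)+\frac1{2\beta}\|v-Ax\|^2-\langle\nabla h(Ax),v\rangle\Big\},\qquad z=x-rA^*(Ax-p).$$
*Then, for every $u$,*
$$\|z-u\|^2\le\|x-u\|^2+r\max\{2\lambda,2/\omega\}E_f(Au)-r\min\{2\lambda,\omega/2\}E_f(Ax).$$

*Proof* Put $y=Ax$ and $q=y-p$. Then $\nabla h(y)+q/\beta\in\partial g(p)$. For every $v$, we have
$$g(v)-g(p)\ge\langle\nabla h(y)+q/\beta,v-p\rangle+\tfrac L2\|v-p\|^2,$$
$$h(v)-h(p)\le\langle\nabla h(y),v-p\rangle+\tfrac L2\|v-y\|^2.$$
Subtract, and use $v-y=v-p-q$ and $\lambda L=1-\omega$. This gives
$$2\langle q,v-p\rangle\le2\lambda\big(f(v)-f(p)\big)+(1-\omega)\|q\|^2.$$
Consequently,
$$\begin{aligned}
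\|z-u\|^2-\|x-u\|^2&\le r\big(2\langle q,Au-v\rangle+2\langle q,v-p\rangle-\|q\|^2\big)\\
&\le r\Big(2\lambda f(v)+\frac2\omega\|Au-v\|^2\Big)-r\Big(2\lambda f(p)+\frac\omega2\|q\|^2\Big).
\end{aligned}$$
Take for $v$ the minimizer in the definition of $E_f(Au)$. □

For $A=I$ and $r=1$, the lemma applies to the unrelaxed step $z=p$. For $h=\frac L2\|\cdot\|^2$, we have $p=\operatorname{prox}_{\lambda f}(Ax)$.

**Lemma 2.3** *Let $M\ge1$, and let $\varphi_1,\dots,\varphi_k\ge0$ satisfy $\varphi_i(x)\le M(\varphi_i(y)+\|x-y\|^2)$ for all $x,y$. Suppose that the points $x^0,\dots,x^k$ satisfy*
$$\|x^i-u\|^2\le\|x^{i-1}-u\|^2+M\varphi_i(u)-M^{-1}\varphi_i(x^{i-1}) \tag{2.2}$$
*for all $u$ and $i$. Then, with $\varphi=\sum_i\varphi_i$,*
$$\|x^k-u\|^2\le\|x^0-u\|^2+M\varphi(u)-(2k^2M^3)^{-1}\varphi(x^0).$$

*Proof* Put $\Sigma=\sum_i\varphi_i(x^{i-1})$. Taking $u=x^{i-1}$ in (2.2) gives $\|x^i-x^{i-1}\|^2\le M\varphi_i(x^{i-1})$. Hence $\|x^{i-1}-x^0\|^2\le kM\Sigma$, and so $\varphi(x^0)\le(M+k^2M^2)\Sigma$. Now sum (2.2) over $i$. □

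*Remark 2.1* An orbit of a countable Hilbert direct sum of nonexpansive mappings that fix $0$ converges in norm if and only if each component does. This follows by dominated convergence, since the norm of each component is nonincreasing.

## 3 Main results in real Hilbert space

A *merit function* is a continuous function $F:H\to[0,\infty)$ whose zero set $S$ is nonempty.

**Definition 3.1** Let $K\ge1$. We call $\{x_n\}$ an *$(F,K)$-sequence* if $\liminf_nF(x_n)=0$ and there are $t_n\ge0$ such that
$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2+t_n\big(KF(u)-F(x_n)\big)\quad\text{for all }u\in H,\ n\in\mathbb N. \tag{3.1}$$
We say that $F$ is of *strong type* if all $(F,K)$-sequences, for all $K$, converge in norm. Otherwise $F$ is of *weak type*.

Taking $u\in S$ in (3.1) shows that Lemma 2.1 applies and that
$$\sum_nt_nF(x_n)<\infty. \tag{3.2}$$
Any norm limit lies in $S$. So an $(F,K)$-sequence converges in norm exactly when $d_S(x_n)\to0$.

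If $c^{-1}F\le G\le cF$, then every $(F,K)$-sequence is a $(G,c^2K)$-sequence. Thus merit functions that agree up to bounded factors have the same type.

*Example 3.1* Let $F$ be convex and differentiable, and let $x_{n+1}$ be the projection of $x_n$ onto $\{F\le F(x_n)/2\}$. We call this a *halving sequence*. Here $F(x_{n+1})=F(x_n)/2$ and $x_n-x_{n+1}=t_n\nabla F(x_{n+1})$ for some $t_n\ge0$. The gradient inequality at $x_{n+1}$ gives (3.1) with $K=2$.

**Lemma 3.1** *Let $\{y_n\}$ be an $(F,K)$-sequence, and let $\{X_k\}$ be a sequence with $\liminf_kF(X_k)=0$. Let $R>0$ and $\delta_k\ge0$ satisfy $\|y_1-X_1\|^2+\sum_k\delta_k\le R^2$. Suppose that*
$$\|X_{k+1}-u\|^2\le\|X_k-u\|^2+\delta_k\quad\text{whenever }F(u)\le KF(X_k)\text{ and }\|u-X_k\|\le R. \tag{3.3}$$
*Then every $y_n$ lies within distance $R$ of some $X_k$.*

*Proof* Starting from $(1,1)$, we move through pairs $(k,n)$ while preserving
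$$\|X_k-y_n\|^2\le\|X_1-y_1\|^2+\sum_{l<k}\delta_l. \tag{3.4}$$
If $F(y_n)\ge KF(X_k)$, move to $(k,n+1)$. By (3.1) with $u=X_k$, the distance does not increase. Otherwise move to $(k+1,n)$. Then (3.3) with $u=y_n$ preserves (3.4).

If every $n$ is reached, we are done. If the second index stops at $n$, then $F(y_n)\le K\liminf_kF(X_k)=0$. In that case (3.1) with $u=y_n$ shows that $y_l=y_n$ for all $l\ge n$. □

**Theorem 3.1** *Let $F$ be a merit function, and let $\{x_k\}$ be an $(F,K')$-sequence that does not converge in norm, so that $d:=\lim_kd_S(x_k)>0$. Then for every $K$ there is $N$ such that each $(F,K)$-sequence $\{y_n\}$ with $\|y_1-x_N\|\le d/2$ satisfies*
$$d_S(y_n)\ge d/4\quad\text{for all }n.$$

*Proof* Let $t_k$ be the coefficients in (3.1) for $\{x_k\}$, and put $\delta_k=KK't_kF(x_k)$. Then (3.3) holds for $X_k=x_k$ and every $R$. By (3.2), there is $N$ with $\sum_{k\ge N}\delta_k\le5d^2/16$. Apply Lemma 3.1 to $\{x_k\}_{k\ge N}$ with $R=3d/4$, and use $d_S(x_k)\ge d$. □

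**Corollary 3.1** *Suppose that, for some $K$, every point of $H$ is the first term of a norm convergent $(F,K)$-sequence. Then $F$ is of strong type.*

With a problem $(f_1,f_2,A)$ we associate the merit function
$$F(x):=E_{f_1}(x)+E_{f_2}(Ax). \tag{3.5}$$
Its zero set is $\Omega$. It involves neither the parameters nor the decompositions.

**Lemma 3.2** *Every $\theta$-admissible run is an $(F,K)$-sequence, where $K$ depends only on $\theta$ and $\|A\|$.*

*Proof* By Lemma 2.2 and (2.1), Lemma 2.3 applies to the points $x_n,z_n,x_{n+1}$ with $\varphi_1=E_{f_2}\circ A$ and $\varphi_2=E_{f_1}$. The constant $M$ depends only on $\theta$ and $\|A\|$. This gives (3.1) with a constant $t_n>0$. Taking $u\in\Omega$ then gives $\sum_nF(x_n)<\infty$. □

**Theorem 3.2** *For every problem satisfying* (H), *exactly one of the following holds.*

(I) *Every admissible run of Algorithm 1.1 converges in norm.*

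(II) *For every $\theta\in(0,1)$, there is an open ball in $H_1$ from which no $\theta$-admissible run converges in norm.*

*Moreover,* (I) *holds if and only if the function $F$ in* (3.5) *is of strong type, and this happens if and only if all halving sequences of $F$ converge in norm.*

*Proof* If $F$ is of strong type, then Lemma 3.2 gives (I). If $F$ is of weak type, then Lemma 3.2 and Theorem 3.1 give (II). The two statements exclude each other because, for small $\theta$, a $\theta$-admissible run starts from every point. The last assertion follows from Example 3.1 and Corollary 3.1. □

*Remark 3.1* A single admissible run that fails to converge in norm forces (II). The ball in (II) works for all $\theta$-admissible runs at once, including those whose parameters are chosen adaptively with full knowledge of the problem. Its radius does not depend on $\theta$.

## 4 Examples in infinite-dimensional real Hilbert space

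In the DC examples below, $A=I$, $h_i=\frac L2\|\cdot\|^2$, and $g_i=f_i+h_i$, where $f_i\ge0$ is continuous and convex and $f_i(0)=0$. Then (H) holds with $\rho=L$, and Algorithm 1.1 reads
$$z_n=(1-r_n)x_n+r_n\operatorname{prox}_{\lambda_nf_2}(x_n),\qquad x_{n+1}=\operatorname{prox}_{\lambda_nf_1}(z_n),\qquad\lambda_n=\frac{\beta_n}{1+\beta_nL}. \tag{4.1}$$

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and write $x(j)=\langle x,e_j\rangle$. For $k=2^j+i$ with $j\geq0$ and $0\le i<2^j$, put $\vartheta_k=\pi2^{-j-1}$ and
$$X_k=\cos(i\vartheta_k)e_j+\sin(i\vartheta_k)e_{j+1},\qquad n_k=\sin(i\vartheta_k)e_j-\cos(i\vartheta_k)e_{j+1}.$$
Then $X_{2^j}=e_j$, $\vartheta_k<\pi/k$, and
$$X_{k+1}=\cos\vartheta_k\,X_k-\sin\vartheta_k\,n_k,\qquad\langle n_l,X_k\rangle\le0\quad(l\le k). \tag{4.2}$$
Put $\sigma_j=2^{-4^{j+1}}$ and
$$\phi_j(x)=x(j)_+^2+x(j+1)_-^2,\qquad\psi_j(x)=\sigma_j\phi_j(x)+\sum_{2^j\le k<2^{j+1}}2^{-k^2}\langle n_k,x\rangle_+^2.$$
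The Cauchy–Schwarz inequality gives $\sigma_j\phi_j\le\psi_j\le\phi_j$. Also $\sum_j\phi_j(x)\le\|x\|^2$. For a nonincreasing sequence $\{\varepsilon_j\}$ in $(0,1]$, define
$$\Phi^-=\sum_j\varepsilon_j\sigma_j\phi_j\ \le\ \Psi=\sum_j\varepsilon_j\psi_j\ \le\ \Phi^+=\sum_j\varepsilon_j\phi_j,\qquad\Psi_m=\sum_{j\ge m}\varepsilon_j\psi_j.$$
The functions $\Phi^-,\Psi,\Phi^+$ all have the zero set $\{te_0:t\le0\}$.

Let $\chi$ be any subseries of one of these series, and let $\bar\varepsilon$ be the largest $\varepsilon_j$ occurring in it. Then $\chi(x)=\|(Bx)_+\|^2\le\bar\varepsilon\|x\|^2$ for some bounded linear $B$. Hence $\chi$ is convex and differentiable, and $\sqrt\chi$ is sublinear and $\sqrt{\bar\varepsilon}$-Lipschitz. It follows that
$$\tfrac12\chi\le E_\chi\le\chi,\qquad\|\nabla\chi(x)\|\le2\bar\varepsilon\|x\|. \tag{4.3}$$
If $p=\operatorname{prox}_{\lambda f}(x)$, then $p=\operatorname{prox}_{\lambda(f+\chi)}(x+\lambda\nabla\chi(p))$. Therefore
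$$\|\operatorname{prox}_{\lambda(f+\chi)}(x)-p\|\le2\lambda\bar\varepsilon\|p\|. \tag{4.4}$$

In the next lemma, $H=H_0\oplus\ell^2$ for some Hilbert space $H_0$, and $\Psi_m$ acts on the second component.

**Lemma 4.1** *For every $K$ there is $m$, depending only on $K$, with the following property. Let $F$ be a merit function on $H$ such that $F\ge\frac12\Psi_m$, and $F(X_k)\le\Psi_m(X_k)$ for $k\ge2^m$. Then every $(F,K)$-sequence with $\|y_1-e_m\|\le1/4$ satisfies $d_S(y_n)\ge1/2$ for all $n$.*

*Proof* Put $\delta_k=2\pi^2/k^2+4\sqrt K\,2^{-k}$, and choose $m$ with $\sum_{k\ge2^m}\delta_k\le3/16$.

Let $2^j\le k<2^{j+1}$ with $j\ge m$. We have $\phi_i(X_k)=0$ for $i<j$. Together with (4.2) and the choice of $\sigma_i$, this gives
$$\Psi_m(X_k)\le2\varepsilon_j\sum_{l>k}2^{-l^2}\le2\cdot4^{-k}\varepsilon_j2^{-k^2}.$$
In particular, $F(X_k)\to0$. If $F(u)\le KF(X_k)$, then
$$\varepsilon_j2^{-k^2}\langle n_k,u\rangle_+^2\le\Psi_m(u)\le2K\Psi_m(X_k),$$
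so $\langle n_k,u\rangle\le2\sqrt K\,2^{-k}$. If also $\|u\|\le2$, then
$$\|X_{k+1}-u\|^2-\|X_k-u\|^2=2(1-\cos\vartheta_k)\langle X_k,u\rangle+2\sin\vartheta_k\langle n_k,u\rangle\le\delta_k.$$
By Lemma 3.1 with $R=1/2$, each $y_n$ is within $1/2$ of some $X_k$ with $k\ge2^m$. Every $s\in S$ has $s(j)\le0$ for all $j\ge m$, and hence $\|X_k-s\|\ge1$. □

**Lemma 4.2** *The function $\Psi$ is of weak type, whereas $\Phi^-$ and $\Phi^+$ are of strong type.*

*Proof* Since $\Psi(X_k)=\Psi_m(X_k)$ for $k\ge2^m$, Lemma 4.1 applies to $F=\Psi$. With $K=2$, it shows that the halving sequence from $e_m$ does not converge in norm.

The functions $\Phi^\pm$ are sums of functions of one coordinate. So their proximal point iterations converge in norm from every point, by Remark 2.1. By Lemma 2.2 and (4.3), these iterations are $(\Phi^\pm,K)$-sequences for a fixed $K$. Now apply Corollary 3.1. □

Thus both alternatives of Theorem 3.2 occur. We next determine what tuning can achieve from one prescribed starting point.

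**Theorem 4.1** *Let $L>0$, $0<a\le b$, and $\Pi=[a,b]\times(0,1)$. For $Z\subseteq\Pi$, the following are equivalent.*

(i) *There are data satisfying* (H), *with $\|A\|=1$, and a point $x_1$, such that Algorithm 1.1 started at $x_1$ with constant parameters $(\beta,r)\in\Pi$ converges in norm exactly when $(\beta,r)\in Z$.*

(ii) *$Z$ is relatively closed in $\Pi$.*

*In* (i) *one can take $H_1=H_2=\ell^2$ and $A=I$.*

*Proof* Assume (i), and let $p_0\in\Pi\setminus Z$. Choose $\theta$ so that all parameters near $p_0$ give $\theta$-admissible runs. By Theorem 3.1, some iterate $x_N(p_0)$ is the center of a ball from which no such run converges in norm. The iterate $x_N(p)$ is continuous in $p$, because $\operatorname{prox}_{\beta g}(x+\beta\nabla h(x))$ is continuous in $(\beta,x)$. Hence a neighborhood of $p_0$ misses $Z$.

Now assume (ii). If $Z=\Pi$, take $f_1=f_2=0$. Otherwise fix $p_0\in\Pi\setminus Z$. We first construct a problem and a starting point for which $p_0$ fails and every $p\in Z$ succeeds.

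For $p=(\beta,r)$ and $\lambda=\beta/(1+\beta L)$, put
$$\tau(p)=\Big(\frac{r\lambda}{1+\lambda},\frac{2r\lambda}{1+2\lambda}\Big).$$
This map is continuous on $[a,b]\times[0,1]$, and it takes the value $\tau(p_0)$ only at $p_0$. By compactness, there is $\kappa>0$ with $\kappa\|\tau(p)-\tau(p_0)\|\ge2$ for all $p\in Z$.

Let $K$ be the constant of Lemma 3.2 for $L$, $p_0$, and $A=I$, and let $m$ be given by Lemma 4.1. Take all $\varepsilon_j$ equal to $\min\{1,1/(8b)\}$. On $\mathbb R^2\oplus\mathbb R^2\oplus\ell^2$, with points $(s,t,x)$, define
$$C=\{t=0,\ x(m)+\|s\|\le1\},\qquad f_1=Md_C+\Psi_m,\qquad f_2=\tfrac14(s_1+t_1)^2+\tfrac12(s_2+t_2)^2.$$
Start from $x_1=(\kappa\tau(p_0),\,(2\kappa,2\kappa)-\kappa\tau(p_0),\,e_m)$. A direct computation gives
$$z_1=x_1-\kappa(\tau(p),\tau(p),0).$$
Choose $M$ so large that $\lambda M\ge d_C(z_1)$ for all $p\in\Pi$. With $s'=\kappa(\tau(p_0)-\tau(p))$, we get
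$$\operatorname{prox}_{\lambda Md_C}(z_1)=P_Cz_1=\big(s'/2,\ 0,\ (1-\|s'\|/2)e_m\big). \tag{4.5}$$

Let $p\in Z$, and first run the algorithm with $\Psi_m$ deleted. This run stays in $\mathbb R^4\oplus\mathbb Re_m$. By Lemma 3.2 it has a cluster point that is a solution, so it converges in norm by Lemma 2.1. By (4.5), the $e_m$-coordinate of $x_2$ is nonpositive. This coordinate never increases, because $C-te_m\subseteq C$ for $t\ge0$. Hence $\nabla\Psi_m(x_n)=0$ for $n\ge2$, and the same sequence is the run for the full problem.

Let $p=p_0$. By (4.4) and (4.5), $\|x_2-e_m\|\le1/4$. The function $F=E_{f_1}+E_{f_2}$ satisfies the assumptions of Lemma 4.1, by (4.3) and because $X_k\in C$ and $f_2(X_k)=0$. So this run does not converge in norm.

By the first part of the proof, the problem just constructed fails on a neighborhood of $p_0$. Countably many such neighborhoods cover $\Pi\setminus Z$. Let $M_l$ and $x_1^l$ be the corresponding constants and starting points.

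In the $l$th problem, replace $f_i$ by $c_l^2f_i(\cdot/c_l)$ and $x_1^l$ by $c_lx_1^l$, where $c_l>0$ and $\sum_lc_l^2(M_l^2+\|x_1^l\|^2)<\infty$. This multiplies each run by $c_l$. The rescaled functions are bounded by $c_lM_l\|\cdot\|+\|\cdot\|^2$, so their direct sums are real-valued, continuous, and convex. By Remark 2.1, the direct sum satisfies (i). □

The next theorem shows that Theorem 3.2 needs a positive lower bound on $r_n$. Its conclusion fails in both directions, however slowly $r_n$ tends to zero.

**Theorem 4.2** *Let $L>0$, let $\{\beta_n\}\subseteq[a,b]\subseteq(0,\infty)$, and let $\{r_n\}\subseteq(0,1)$ tend to $0$. There are two sets of data on $\ell^2$ satisfying* (H), *with $A=I$, such that:*

(i) *the first problem satisfies* (II), *but Algorithm 1.1 with the parameters $(\beta_n,r_n)$ converges in norm from every starting point;*

(ii) *the second problem satisfies* (I), *but Algorithm 1.1 with these parameters fails to converge in norm from some starting point.*

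*Proof* Let $\nu_j$ be the number of indices $n$ with $r_n>\sigma_j$. It is finite. Choose $\{\varepsilon_j\}$ so that
$$2b\sum_j(1+\nu_j)\varepsilon_j\le1/4.$$
Take $(f_1,f_2)=(\Phi^-,\Psi)$ in (i) and $(f_1,f_2)=(\Psi,\Phi^+)$ in (ii). In both cases $\frac12f_2\le F\le2f_2$. So Lemma 4.2 and Theorem 3.2 give (II) and (I), respectively.

Let $f_2^n$ be the subseries of $f_2$ over the indices $j$ with $\sigma_j\ge r_n$. Then $r_nf_2^n\le\Phi^-\le f_1$. A *truncated run* $\{\tilde x_n,\tilde z_n\}$ is obtained by using $f_2^n$ in step $n$ of (4.1).

All steps, truncated or not, are nonexpansive and fix $0$. Put $\gamma_n=\sum_{j:\,\sigma_j<r_n}\varepsilon_j$, so that $\sum_n\gamma_n=\sum_j\nu_j\varepsilon_j$. If the truncated run starts at time $N$ from $\tilde x_N=x_N$, then (4.4) gives
$$\sup_{n\ge N}\|x_n-\tilde x_n\|\le2b\|x_1\|\sum_{n\ge N}\gamma_n. \tag{4.6}$$
Apply Lemma 2.2 to the two steps $\tilde z_n\mapsto\tilde x_{n+1}\mapsto\tilde z_{n+1}$. By (4.3) and $r_{n+1}f_2^{n+1}\le f_1$,
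$$\|\tilde z_{n+1}-u\|^2\le\|\tilde z_n-u\|^2+Mf_1(u)-M^{-1}f_1(\tilde z_n),$$
where $M$ depends only on $a,b,L$. Thus $\{\tilde z_n\}$ is an $(f_1,M^2)$-sequence.

In (i), $f_1$ is of strong type. So $\tilde z_n$, and hence $\tilde x_n$, converges in norm to a point of $\Omega$. Letting $N\to\infty$ in (4.6) shows that $\{x_n\}$ is a Cauchy sequence.

In (ii), take $m$ from Lemma 4.1 for $K=M^2$, and let $x_1=e_m$ and $N=1$. By (4.4), $\|\tilde z_1-e_m\|\le1/4$. Hence $d_\Omega(\tilde x_n)\ge d_\Omega(\tilde z_n)\ge1/2$, and (4.6) gives $d_\Omega(x_n)\ge1/4$. On the other hand, $z_n-x_n\to0$, and Lemma 2.2 with $u=0$ gives $f_1(z_n)\to0$. A norm limit of $\{x_n\}$ would therefore lie in $f_1^{-1}(0)=\Omega$, so there is none. □

The proof of Theorem 1.1 in [6] passes through the theory of nonexpansive mappings. That theory alone cannot yield Theorem 3.2. The iteration below is (4.1) with general resolvents, as used for the split common null point problem [17].

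**Theorem 4.3** *For firmly nonexpansive mappings $J_1,J_2:\ell^2\to\ell^2$ with a common fixed point, let $G$ be the set of $r\in(0,1)$ for which all orbits of*
$$T_r=J_1\big((1-r)I+rJ_2\big)$$
*converge in norm. The sets $G$ that arise are exactly the $G_\delta$ subsets of $(0,1)$.*

*Proof* The fixed point set of $T_r$ is $S=\operatorname{Fix}J_1\cap\operatorname{Fix}J_2$ [16]. The function $\inf_nd_S(T_r^nx)$ is $1$-Lipschitz in $x$ and upper semicontinuous in $r$. By Lemma 2.1, $r\in G$ if and only if this function vanishes for all $x$ in a countable dense set. So $G$ is a $G_\delta$ set.

Conversely, the complement of a $G_\delta$ set is a countable union of compact sets, and $J_1=J_2=I$ gives $G=(0,1)$. By Remark 2.1, it suffices to realize $G=(0,1)\setminus Z$, for a nonempty compact $Z\subseteq(0,1)$, by mappings that fix $0$.

Cover $(0,1)\setminus Z$ by countably many closed intervals contained in $[0,1]\setminus Z$. List them as $I_j=[l_j,u_j]$, $j\ge1$, with each occurring infinitely often. By repeating terms, we may assume that $\operatorname{dist}(I_j,Z)\ge c/j$ for some $c\in(0,1]$.

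We define a directed graph with vertices $o_j,p_j,q_j$, $j\geq1$. Each edge $\alpha$ has a level and a speed $a_\alpha+rb_\alpha$:

| Edge | Level | Speed |
|---|---|---|
| $o_j\to p_j$ | $2j$ | $l_j-r$ |
| $o_j\to q_j$ | $2j$ | $r-u_j$ |
| $p_j\to o_{j+1}$ and $q_j\to o_{j+1}$ | $2j+1$ | $1$ |

Index $\ell^2$ by the vertices, and put $\eta_k=2^{-k^2}$. For an edge $\alpha=(v,v')$ of level $k$, let $\eta_\alpha=\eta_k$ and $R_\alpha x=x(v)e_{v'}-x(v')e_v$. Define bounded skew operators $U,W$ and a positive diagonal operator $D$ by
$$U=\sum_\alpha\eta_\alpha a_\alpha R_\alpha,\qquad W=\sum_\alpha\eta_\alpha b_\alpha R_\alpha,\qquad|x|_D^2:=\langle Dx,x\rangle=16\sum_\alpha\eta_\alpha^2\|R_\alpha x\|^2.$$
Every vertex has degree at most $4$, and $\eta_\alpha\le1/16$. Hence $\|Wx\|\le\frac12|x|_D$ and $\|Dx\|\le\frac12|x|_D$, so $\|(D-W)x\|^2\le\langle(D-W)x,x\rangle$.

Let $C$ be the nonnegative cone of $\ell^2$, and let $N_C$ be its normal cone operator. Then
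$$J_1=(I+N_C-U)^{-1},\qquad J_2=I+W-D$$
are firmly nonexpansive, and $S=\{0\}$. Along any orbit, $z_n=x_n+r(W-D)x_n$ satisfies
$$\|z_n\|^2\le\|x_n\|^2-r|x_n|_D^2,\qquad\|x_{n+1}\|^2\le\|z_n\|^2-\|x_{n+1}-z_n\|^2.$$
Since $\|z_n-x_n\|\le|x_n|_D$, both $|x_n|_D$ and $\|x_{n+1}-x_n\|$ are square summable.

*Case 1: $r\notin Z$.* Take $j$ with $r\in I_j$. Let $Q$ be the coordinate projection onto $p_j,q_j$, and all vertices of index greater than $j$. Only the two edges of level $2j$ join these vertices to the others, and their speeds are nonpositive. So $\langle Qx,(U+rW)x\rangle\le0$ for $x\in C$.

For some $\zeta\in N_C(x_{n+1})$, we have
$$x_{n+1}-x_n=(U+rW)x_{n+1}+rW(x_n-x_{n+1})-rDx_n-\zeta.$$
Since $\langle Qx_{n+1},\zeta\rangle=0$, taking the inner product with $2Qx_{n+1}$ gives
$$\|Qx_{n+1}\|^2-\|Qx_n\|^2\le\gamma_n:=2|x_{n+1}|_D\big(\|x_{n+1}-x_n\|+|x_n|_D\big).$$
The sequence $\{\gamma_n\}$ is summable and does not depend on $j$. Moreover, $(I-Q)x_n\to0$, because $I-Q$ involves finitely many coordinates and $|x_n|_D\to0$. Thus, for every $N$,
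$$\limsup_n\|x_n\|^2\le\|Qx_N\|^2+\sum_{n\ge N}\gamma_n.$$
Let $j\to\infty$ through indices with $r\in I_j$, and then let $N\to\infty$. We obtain $x_n\to0$.

*Case 2: $r\in Z$.* At each even level, one edge has positive speed and the other has negative speed. Following positive speeds from $o_1$ gives a path with one edge at each level $k\ge2$. Let $\alpha=(v,v')$ be its edge of level $k$, and put
$$s_k=\eta_k(a_\alpha+rb_\alpha)\in[c\eta_k/k,\eta_k].$$
Let $x,x'$ lie on the unit quarter circle from $e_v$ to $e_{v'}$, with $x'$ ahead of $x$ by an angle $s\le s_k$. Then $x-x'=-sR_\alpha x'+O(s^2)$.

Consider the other edges that meet $v$ or $v'$. Those of level $k+1$ contribute $O(\eta_{k+1})$ to $(U+rW)x'$. Each remaining one has level $k-1$ or $k$, and it either enters $\{v,v'\}$ with positive speed or leaves it with negative speed. So these edges contribute a nonpositive vector $\zeta$ supported outside $\{v,v'\}$, and $\zeta\in N_C(x')$. Finally, $W(x-x')$ and $Dx$ are $O(\eta_{k-1}^2)$.

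Since $x'=J_1(x'+\zeta-Ux')$, we get
$$\begin{aligned}
\|T_rx-x'\|&\le\|x-x'+(U+rW)x'-\zeta+rW(x-x')-rDx\|\\
&=O\big(s_k-s+\eta_{k-1}^2+\eta_{k+1}\big),
\end{aligned}$$
with constants independent of $k$. We traverse the quarter circle in $O(k/\eta_k)$ steps of angle $s_k$ and at most one shorter step. The errors add up to
$$O\big(\eta_k+k(\eta_{k-1}^2+\eta_{k+1})/\eta_k\big),$$
which is summable in $k$. As $T_r$ is nonexpansive, the orbit of $e_{o_j}$ for large $j$ stays within $1/2$ of the unit sphere. Its only possible norm limit is $0$, so it does not converge in norm. □

For example, there is a pair of resolvents for which all orbits converge in norm exactly when $r$ is irrational.

## 5 Application to DC program and projection methods

Let $g,h:H\to\mathbb R$ be as in (H), and suppose that $f=g-h$ attains its minimum value $0$. Write $T_\beta x=\operatorname{prox}_{\beta g}(x+\beta\nabla h(x))$. The algorithms in [6, Thms. 5.2–5.4] use, respectively, the mappings
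$$T_{\beta_n}\big((1-r_n)I+r_nT_{\beta_n}\big),\qquad\big((1-r_n)I+r_nT_{\beta_n}\big)T_{\beta_n},\qquad T_{\beta_n}. \tag{5.1}$$

**Theorem 5.1** *Let $\{\beta_n\}$ and $\{r_n\}$ lie in compact subsets of $(0,\infty)$ and $(0,1]$, respectively. Any one of the algorithms* (5.1) *converges in norm from every starting point if and only if $E_f$ is of strong type. In particular, this property does not depend on the algorithm, on the parameters, or on the decomposition with $\rho\ge L$.*

*Proof* By Lemmas 2.2 and 2.3, all runs of the chosen algorithm are $(E_f,K)$-sequences for one $K$. Apply Corollary 3.1. □

Next, let $C_1,\dots,C_q$ be closed convex subsets of $H$ with a common point, and let $\theta\in(0,1)$. We consider three methods.

(a) *Almost cyclic projections:* $x_{n+1}=x_n+\omega_n(P_{C_{i(n)}}x_n-x_n)$. Here $\omega_n\in[\theta,2-\theta]$, and for some $p$ every index occurs among any $p$ consecutive values of $i(n)$.

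(b) *Averaged projections:* $x_{n+1}=\sum_iw_{n,i}P_{C_i}x_n$, where $w_{n,i}\ge\theta$ and $\sum_iw_{n,i}=1$.

(c) *Remotest projections:* $x_{n+1}=P_{C_{i(n)}}x_n$, where $i(n)$ maximizes $d_{C_i}(x_n)$.

**Theorem 5.2** *Fix one of the methods* (a)–(c), *with its parameters and its rule for choosing indices. It converges in norm from every starting point if and only if $F=\sum_id_{C_i}^2$ is of strong type. Hence, if one of these methods has this property, then all of them do.*

*Proof* For a closed convex set $C$, we have $\langle x-P_Cx,u-x\rangle\le d_C(x)d_C(u)-d_C(x)^2$. Therefore $x'=x+\omega(P_Cx-x)$ satisfies
$$\|x'-u\|^2\le\|x-u\|^2+2\omega d_C(x)d_C(u)-\omega(2-\omega)d_C(x)^2.$$
For $\omega\in[\theta,2-\theta]$, Young's inequality gives (2.2) with the function $d_C^2$ and a constant depending only on $\theta$.

We now obtain (3.1) with a fixed $K$ and a constant $t_n>0$. For (b), use the convexity of $\|\cdot\|^2$. For (c), use $d_{C_{i(n)}}(x_n)^2\ge F(x_n)/q$. For (a), apply Lemma 2.3 to blocks of $p$ steps. The sum of the squared distance functions used in a block lies between $F$ and $pF$, so $\{x_{1+np}\}_{n\geq0}$ is an $(F,K)$-sequence. By Lemma 2.1, it converges in norm if and only if $\{x_n\}$ does. Corollary 3.1 completes the proof. □

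*Remark 5.1* In [8], Hundal's construction was turned into a counterexample for averaged projections. By Theorem 5.2, every pair of intersecting closed convex sets on which one of these two methods can fail is a counterexample for the other as well.

The bound $p$ in (a) cannot be omitted. Cyclic projections onto closed subspaces always converge in norm [18], whereas an unrestricted product of projections onto three subspaces may fail to do so [19].
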